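# Parameters per Neuron: The Size–Speed Trade-off of Equivariant Learned Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned mirror descent (LMD) fits a mirror map to a class of optimization problems. To scale it to neural networks, Tan, Mukherjee, Tang and Schönlieb tie its parameters using the permutation symmetry of hidden neurons, with the aim of losing no expressivity. This work determines, up to logarithmic factors, what any such compression must lose on convex problem classes with that symmetry. Consider a network with a fixed number of hidden layers, at least two, of width $n$, and fixed input and output dimensions. The best learned optimizer with $B$ trainable bits needs, in the worst case, $\tilde\Theta(1+n^2/(n+\log B))$ times the number of iterations guaranteed by the best mirror map. We construct an equivariant mirror map with $O(\log n)$ parameters whose slowdown is $\tilde O(n)$. No learned optimizer, of any design, improves on it by more than logarithmic factors, even with $2^n$ bits. With one hidden layer, the same construction loses only a polylogarithmic factor. For general feed-forward architectures the slowdown is the largest number of parameters per neuron in a weight tensor, and for accelerated methods it is the square root of that number.

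## 1 Introduction

Many problems in data science take the form

$$\min_{x\in\mathbb R^N} f(x)=\mathbb E_\xi[\mathsf F(x,\xi)],$$

where $N$ is large and $f$ is accessed through stochastic gradients. The speed of a first-order method depends on how well its geometry fits the possible minimizers and gradients. A poor fit can cost a factor polynomial in $N$. When many related problems are to be solved, it is natural to learn the geometry from examples.

### 1.1 Learning-to-Optimize with Symmetry

Learning-to-optimize (L2O) trains an optimizer on a class of tasks. In LMD, the trained object is the mirror map of mirror descent (MD) (Tan et al., 2023). A general mirror map on the weights of a neural network is too large to learn, so parameters must be shared. Sharing is common throughout L2O, from coordinatewise recurrent optimizers (Andrychowicz et al., 2016) to equivariant weight-space networks (Navon et al., 2023; Zhou et al., 2024).

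Tan et al. (2024) justify sharing by symmetry. They show that meta-training preserves equivariance under permutations of hidden neurons, and then use one scalar spline per weight tensor. Preservation of equivariance does not say how much of the power of LMD a small parameterization retains. This leaves the following question.

> How large must a learned optimizer be to match the best mirror map on every problem class with the symmetry of a given network, and how much slower is a small one?

### 1.2 Existing Theory

MD with a suitable mirror map is nearly optimal for online linear optimization (Srebro et al., 2011). Gatmiry et al. (2024) sharpen this to a constant factor and compute such a map in time and space exponential in the dimension. Among small families, John's ellipsoid gives a quadratic potential that loses a factor $O(N)$ in iterations.

Better results are known under stronger structure. Levy & Duchi (2019) identify sign-invariant classes for which diagonal preconditioning is optimal, and Kakade et al. (2012) treat group and Schatten norms. Norms invariant under all signed permutations of coordinates have short approximate descriptions through level sets (Andoni et al., 2017; Kesselheim et al., 2023). Neuron permutations form a much smaller group, since they move whole rows and columns. Lau & Su (2026) design row-aware optimizers that respect this group. We know of no matching upper and lower bounds for the problem classes it leaves invariant.

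We make the following contributions.

1. **A small equivariant mirror map.** Let $\kappa$ be the largest number of parameters per neuron in a weight tensor. Theorem 2 gives an explicit family, with a number of parameters logarithmic in the widths, whose asymptotic slowdown against *every* first-order method is $\tilde O(\kappa)$.
2. **Lower bounds for all learned optimizers.** Theorems 3 and 4 show that improving on this family requires exponential size. They cover stochastic, exact-gradient and accelerated methods, and hold on average over an invariant task distribution.
3. **The complete trade-off.** Theorem 1 determines the optimal slowdown at every larger size, up to logarithmic factors.

### 1.3 Mirror Descent and Learned Optimizers

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball.

**Assumption 1.** There are $L\ge0$ hidden layers of widths $n_1,\dots,n_L\ge2$. The weight space $\mathbb R^N$, $N\geq 2$, is a direct sum of $m$ tensors. Each axis of a tensor is either *fixed*, or *labelled* by a hidden layer $\ell$ and of length $n_\ell$. Every label occurs, and none occurs twice in one tensor. The group $\Gamma=\prod_\ell\mathrm{Sym}(n_\ell)$ permutes the labelled axes.

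This covers dense, convolutional and residual networks, where input, output and kernel axes are fixed. Let $D_a$ be the number of entries of tensor $a$. Let $w_a$ be the length of its longest labelled axis, or $1$ if it has none. Put

$$\kappa=\max_a D_a/w_a ,$$

and let $p$ be the largest product of the fixed axis lengths of a tensor. The constants $c,C>0$ depend only on $L$ and $m$, and may change from line to line.

A *problem class* is a pair $(X,G)$ of origin-symmetric convex bodies. Write $h_X$ for the support function of $X$, and $\|\cdot\|_G$ for the norm with unit ball $G$. A *task* in the class is a convex $f:\mathbb R^N\to\mathbb R$ with a minimizer in $X$, together with an unbiased stochastic subgradient oracle $\mathsf G$ satisfying $\mathbb E\|\mathsf G(x,\xi)\|_G^2\le1$. The class is *invariant* if $\Gamma$ preserves $X$ and $G$. We impose symmetry on the class, because a convex task that is itself invariant can be minimized with all neurons of each layer equal.

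**Definition 1.** A differentiable convex $\phi$ with $\phi(0)=0$ is an *admissible potential* for $G$ if

$$\phi(y+g)\le\phi(y)+\langle\nabla\phi(y),g\rangle+\tfrac12\|g\|_G^2\qquad\text{for all }y,g .$$

Its *cost* on $X$ is the least $M$ with $\phi\ge h_X-M$. The infimum of the costs is $\mathsf M(X,G)$.

Equivalently, the mirror potential $\phi^*$ is 1-strongly convex for the norm $h_G$, has minimum $0$, and is at most $M$ on $X$. As in Tan et al. (2024), we run MD in the dual variable:

$$x^{(t)}=\nabla\phi(y^{(t)}),\qquad y^{(t+1)}=y^{(t)}-\eta\,\mathsf G(x^{(t)},\xi^{(t)}),\qquad y^{(0)}=0. \tag{1}$$

Telescoping Definition 1 gives $\sum_{t<T}\mathbb E[f(x^{(t)})-\min f]\le M/\eta+\eta T/2$. With $\eta=\sqrt{2M/T}$, the averaged iterate has expected gap at most $\sqrt{2M/T}$. If gradients are exact and $f$ is $\beta$-smooth for $h_G$, accelerated MD has gap $O(\beta M/T^2)$ (Nesterov, 2005).

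Three rules follow directly from the definition.

- **Scaling.** $\mathsf M$ is monotone in both bodies, and $\mathsf M(\lambda X,\lambda'G)=(\lambda\lambda')^2\,\mathsf M(X,G)$.
- **Sums.** If $\phi_1,\dots,\phi_d$ are admissible with costs $M_j$ on sets $X_j$, then $d\sum_j\phi_j(y/d)$ is admissible with cost at most $d\sum_jM_j$ on $X_1+\dots+X_d$.
- **Averaging.** On an invariant class, averaging $\phi$ over $\Gamma$ preserves admissibility and does not increase the cost.

By the last rule, equivariance itself loses nothing. Any loss comes from limiting the size.

An *optimizer* $A$ is any randomized rule that, given $T$, makes $T$ adaptive oracle queries and outputs a point. Let $\mathrm{err}_T$ be its largest expected gap over the tasks in a class, and put $\mathsf R(A;X,G)=\limsup_{T\to\infty}T\,\mathrm{err}_T^2$. Thus $\mathsf R/\varepsilon^2$ measures the iterations needed for a small gap $\varepsilon$.

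**Definition 2.** A *learned optimizer with $B$ bits* is a set $\mathcal A$ of at most $2^B$ optimizers. The optimal slowdown is

$$\mathrm{Slow}(B)=\inf_{|\mathcal A|\le2^B}\ \sup_{(X,G)}\ \min_{A\in\mathcal A}\ \frac{\mathsf R(A;X,G)}{\mathsf M(X,G)} .$$

The supremum is over invariant classes that are *well-rounded*, meaning $N^{-1}\mathbb B\subset X,G\subset N\mathbb B$.

The minimum models perfect training. All knowledge of the class is stored in the $B$ bits, while computation and working memory are unrestricted. Well-roundedness serves only to bound the precision of real parameters.

**Theorem 1.** *Under Assumption 1, let*

$$\Lambda(B)=1+\max_a\frac{D_a}{w_a+\log B}.$$

*For every integer $B\ge Cp^2\log^2N$,*

$$\frac{c\,\Lambda(B)}{\log N}\ \le\ \mathrm{Slow}(B)\ \le\ C\,\Lambda(B)\log^3N .$$

*The upper bound is attained by (1) with equivariant mirror maps, and holds at every horizon $T$.*

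For dense networks of width $n$ with fixed input and output dimensions, the theorem reads as follows, up to logarithmic factors.

| Setting | Polynomial size | $B$ bits |
|---|---|---|
| One hidden layer | $1$ | $1$ |
| Two or more hidden layers | $n$ | $1+n^2/(n+\log B)$ |
| $n^2$ weights, no symmetry | $n^2$ | $1+n^2/\log B$ |

Section 2 constructs the small mirror maps, and Section 3 proves the lower bounds. Section 4 treats exponentially large maps and completes the proof of Theorem 1.

## 2 Weight-Tied MD

In this section, we construct potentials whose cost is controlled by a quantity that limits every optimizer. Define

$$\mathsf W(X,G)=\sup\big\{\mathbb E\,h_X(\zeta):\ \zeta\sim\mathcal N(0,\Sigma),\ \Sigma\in\mathrm{conv}\{gg^\top:g\in G\}\big\}.$$

The next lemma uses standard symmetrization and no-free-lunch arguments.

**Lemma 1.** *We have $\mathsf W^2\le2\mathsf M$. Moreover, $\mathsf R(A;X,G)\ge\mathsf W^2/64$ for every optimizer $A$.*

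*Proof.* Deferred to Appendix A.1. ∎

**Lemma 2** (Kiefer & Wolfowitz, 1960). *Let $\mathcal S$ be a compact convex set of positive semidefinite $q\times q$ matrices that contains a definite one. Then $\det$ has a unique maximizer $S$ on $\mathcal S$, and $\operatorname{tr}(S^{-1}S')\le q$ for all $S'\in\mathcal S$.*

*Proof.* This is first-order optimality for the strictly concave function $\log\det$. ∎

For a class in dimension $D$, let $\Sigma$ be the maximizer on $\mathrm{conv}\{gg^\top:g\in G\}$. Then

$$\phi(y)=\tfrac1{2D}\,y^\top\Sigma^{-1}y\ \text{ is admissible, and }\ \phi^*(x)=\tfrac D2\,x^\top\Sigma x . \tag{2}$$

For $x\in X$ we have $\sqrt{2/\pi}\,|\Sigma^{1/2}x|=\mathbb E|\langle x,\zeta\rangle|\le\mathsf W$, so the cost is at most $D\mathsf W^2$. Our aim is to replace $D$ by the number of parameters of one neuron.

Consider first a single layer. Let $X,G$ be origin-symmetric convex bodies in the space of *centered* $n\times q$ matrices, those whose rows $x_i\in\mathbb R^q$ sum to zero. Assume that $n\ge2$ and that both bodies are invariant under row permutations. Let $H=I-\mathbf 1\mathbf 1^\top/n$ be the centering matrix.

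Let $k$ range over the $d=\lfloor\log_2n\rfloor+1$ powers of two in $[1,n]$. Define

$$S_k=\arg\max\Big\{\det S:\ S\in\mathrm{conv}\Big\{\sum_{i\le k}g_ig_i^\top:g\in G\Big\}\Big\},\qquad
\omega=\max_k\max_{x\in X}\frac1{\sqrt k}\sum_{i\le k}|S_k^{1/2}x_i| .$$

The matrix $S_k$ describes the gradients that can reach $k$ neurons at once. The matrices $S_k$ and the scalar $\omega$ will be the only parameters. The next lemma shows that $\omega$ is bounded by the intrinsic difficulty of the class.

**Lemma 3.** $\omega\le41\,\mathsf W(X,G)$.

*Proof.* We first show that permutations can simulate sign changes. Let $R$ be an $n\times n$ matrix with at most one nonzero entry, equal to $\pm1$, in each row and column. The matrix $HRH$ has zero row and column sums, and absolute row and column sums at most $4$. Its positive and negative parts therefore have the same row sums and the same column sums, all at most $2$. Adding one nonnegative matrix to both parts makes all these sums equal to $2$. Hence $HRH=2P-2P'$ with $P,P'$ doubly stochastic. By Birkhoff's theorem,

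$$HRx\in4X\quad\text{and}\quad HRg\in4G\qquad(x\in X,\ g\in G). \tag{3}$$

Write $S_k=\mathbb E\sum_{i\le k}g_ig_i^\top$ for a random $g\in G$. Independently, let $R$ be a uniform signed permutation of the first $k$ coordinates, extended by zero. Let $\zeta$ have $k$ independent rows with law $\mathcal N(0,S_k/k)$, followed by zero rows. Then $Rg$ and $\zeta$ have the same second moments, so (3) gives $\mathbb E\,h_X(H\zeta)\le4\mathsf W$.

Fix $x\in X$ and put $R'=\mathrm{diag}(\operatorname{sign}\langle x_i,\zeta_i\rangle)$. By (3) and the independence of the rows of $\zeta$,

$$16\,\mathsf W\ \ge\ \mathbb E\langle HR'x,H\zeta\rangle=\Big(1-\frac1n\Big)\sum_{i\le k}\mathbb E|\langle x_i,\zeta_i\rangle|\ \ge\ \frac1{\sqrt{2\pi k}}\sum_{i\le k}|S_k^{1/2}x_i| .$$

Finally, $16\sqrt{2\pi}<41$. ∎

Our building block applies one scalar function to the norm of each row, with a shared threshold:

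$$\Phi_k(z)=\min_{\theta\in\mathbb R}\Big\{\frac k2\,\theta+\sum_{i=1}^n\log\big(1+e^{-\theta}\cosh|z_i|\big)\Big\}.$$

It is a row-wise relative of the capped and hyperbolic entropies (Warmuth & Kuzmin, 2008; Ghai et al., 2020).

**Lemma 4.** *The function $\Phi_k$ is smooth and convex on $\mathbb R^{n\times q}$, and satisfies:*

1. *$\nabla^2\Phi_k(z)[v,v]\le\max_{|I|=k}\sum_{i\in I}|v_i|^2$;*
2. *if $\max_i|u_i|\le1$ and $\sum_i|u_i|\le k/2$, then $\Phi_k(z)-\Phi_k(0)\ge\langle u,z\rangle-\frac k2\log(4en)$.*

*Proof.* Deferred to Appendix A.2. ∎

**Proposition 1.** *Let*

$$\phi_k(y)=\frac{16q\omega^2}{k}\Big[\Phi_k\Big(\frac{\sqrt k}{4q\omega}\,yS_k^{-1/2}\Big)-\Phi_k(0)\Big],\qquad\phi(y)=d\sum_k\phi_k(y/d).$$

*Then $\phi$ is admissible for $G$. Its cost on $X$ is at most $8d^2q\,\omega^2\log(4en)$, and hence at most $Cq\log^3(2n)\,\mathsf W^2$.*

*Proof.* For $g\in G$, Lemma 4(1), permutation invariance and Lemma 2 give

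$$\nabla^2\phi_k(y)[g,g]\le\frac1q\max_{|I|=k}\operatorname{tr}\Big(S_k^{-1}\sum_{i\in I}g_ig_i^\top\Big)\le1 .$$

Thus each $\phi_k$ is admissible.

Fix $x\in X$, and call row $i$ *$k$-light* if $|S_k^{1/2}x_i|\le\omega/\sqrt k$. By permutation invariance and the definition of $\omega$, fewer than $k$ rows fail to be $k$-light. In particular, every row is 1-light. Assign each row to the largest $k$ for which it is $k$-light. This splits $x$ as $\sum_kx^k$.

Each $x^k$ has fewer than $2k$ nonzero rows: either $2k>n$, or none of its assigned rows is $2k$-light. Therefore $u=\frac{\sqrt k}{4\omega}x^kS_k^{1/2}$ satisfies the hypotheses of Lemma 4(2), and

$$\phi_k(y)\ge\langle x^k,y\rangle-8q\omega^2\log(4en)\qquad\text{for all }y .$$

The sum rule and Lemma 3 finish the proof. ∎

> **Algorithm 1.** The weight-tied map $\nabla\phi$ for one layer.
>
> **Require:** a centered dual variable $y$, and parameters $(S_k)$, $\omega$.
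>
> 1. For each $k=1,2,4,\dots$ with $k\le n$:
>    - set $z=\frac{\sqrt k}{4dq\omega}\,yS_k^{-1/2}$;
>    - solve $\sum_i\frac{\cosh|z_i|}{e^\theta+\cosh|z_i|}=\frac k2$ for the scalar $\theta$;
>    - set $v^k_i=\frac{4\omega}{\sqrt k}\,\frac{\sinh|z_i|}{e^\theta+\cosh|z_i|}\,S_k^{-1/2}\frac{z_i}{|z_i|}$, with $v_i^k=0$ if $z_i=0$.
> 2. Return $H\sum_kv^k$.

### 2.1 Application: Deep Neural Networks

A weight matrix between two hidden layers carries two symmetries. We use the wider layer to apply Proposition 1, and the narrower layer to tie the entries of $S_k$.

**Theorem 2.** *Under Assumption 1, there is an explicit family of $\Gamma$-invariant potentials with at most $Cp^2\log N$ real parameters and the following property. Every invariant class has an admissible member of cost at most*

$$C\kappa\log^3N\cdot\mathsf W(X,G)^2 .$$

*Consequently, MD with this member satisfies $\mathsf R\le C\kappa\log^3N\cdot\inf_A\mathsf R(A;X,G)$. For well-rounded classes, $C\log N$ bits per parameter suffice.*

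*Proof.* **Decomposition.** Number the layers so that $n_1\ge\dots\ge n_L$. Let $P_\ell$ denote averaging over $\mathrm{Sym}(n_\ell)$. These commuting orthogonal projections map $X$ and $G$ into themselves. Put

$$\Pi_\ell=(I-P_\ell)P_{\ell-1}\cdots P_1\quad(1\le\ell\le L),\qquad\Pi_0=P_L\cdots P_1 .$$

Then $\sum_{\ell=0}^L\Pi_\ell=I$. The bodies $X_\ell=\Pi_\ell X$ and $G_\ell=\Pi_\ell G$ are invariant and lie in $2X$ and $2G$. Hence

$$\mathsf W(X_\ell,G_\ell)\le4\,\mathsf W(X,G),\qquad\mathsf M(X_\ell,G_\ell)\le16\,\mathsf M(X,G). \tag{4}$$

For $\ell\ge1$, the range of $\Pi_\ell$ involves only the tensors carrying label $\ell$. They are constant along axes with earlier labels and centered along axis $\ell$. Delete the constant axes, rescale to preserve the Euclidean norm, and flatten. This identifies the range with the centered $n_\ell\times q_\ell$ matrices. Here $q_\ell=\sum_aq_{\ell a}$, where $q_{\ell a}$ is the product of the lengths of the fixed and later-labelled axes of tensor $a$, and $q_{\ell a}=0$ if $a$ does not carry $\ell$.

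The range of $\Pi_0$ has dimension $q_0=\sum_aq_{0a}$, where $q_{0a}$ is the product of the fixed axis lengths. Set $n_0=1$. Whenever $q_{\ell a}\neq0$, the earliest-labelled axis of $a$ does not contribute to it, so

$$q_{\ell a}\le D_a/w_a\qquad\text{and}\qquad n_\ell\le w_a . \tag{5}$$

In particular, $q_\ell\le m\kappa$. Use (2) on component $0$ and Proposition 1 on the others. Compose each potential with $\Pi_\ell$ and apply the sum rule. By (4), this gives the stated cost. Lemma 1 then gives the comparison with all optimizers.

**Parameter count.** On component $\ell$, the groups of the later layers permute columns and preserve $G_\ell$. By uniqueness in Lemma 2, each $S_k$ is invariant under them, and so the potential is $\Gamma$-invariant. An entry of $S_k$ then depends only on two tensors, their fixed indices, and which of their shared labelled indices agree. Thus $S_k$ has at most $2^Lm^2p^2$ distinct entries. The quadratic potential has at most $m^2p^2$ parameters.

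**Precision.** Suppose the class is well-rounded. Then $\operatorname{tr}S_k\le N^2$. For each unit vector $v$, the body $G_\ell$ contains the matrix with first two rows $\pm v/(\sqrt2N)$ and the rest zero. Lemma 2 then gives $v^\top S_k^{-1}v\le2N^3$. Hence the eigenvalues of $S_k$ lie in $[N^{-C},N^C]$. The same holds for the eigenvalues of $\Sigma$ in (2), for $\omega$, and for the cost bound.

Rounding the entries of $\frac32S_k$ to $C\log N$ bits gives an invariant matrix between $S_k$ and $2S_k$. Treat $\Sigma$ in the same way, and replace $\omega$ by a power of two in $[2\omega,4\omega]$. The proofs of (2) and Proposition 1 still apply, with a constant-factor loss. The step size needs the cost bound only up to a factor of two. ∎

**Remark 1.** The linear maps in this construction cannot be dropped. Entrywise potentials $\sum_j\varphi_j(y_j)$, which include the tied splines of Tan et al. (2024), can have unbounded relative cost.

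To see this, let $u$ be a unit vector that is constant on one tensor with at least two entries, and zero elsewhere. Let $X$ be the ellipsoid with semi-axis $\lambda$ along $u$ and $1$ in the other directions, and let $G$ be its polar. This class is invariant and has $\mathsf M\le\frac12$. For $i\ne j$ in the tensor, $(e_i-e_j)/\sqrt2\in G$. Admissibility therefore forces each of these $\varphi_j'$ to be 2-Lipschitz, so $\phi(tu)+\phi(-tu)\le2t^2$. The cost is at least $\max_t(\lambda t-t^2)=\lambda^2/4$.

## 3 Lower Bounds for Learned Optimizers

In this section, we show that Theorem 2 cannot be substantially improved at subexponential size. Fix a tensor with $D=D_a\ge45$ entries, and put $w=w_a$. We regard $s\in\{\pm1\}^D$ as a point of $\mathbb R^N$ that vanishes on the other tensors.

The orbit of $s$ has only $e^{O(w\log N)}$ points, so a mirror map can exploit a long list of orbits that a small optimizer cannot store. The argument combines random coding with hypercube lower bounds in the style of Agarwal et al. (2012). It is related in spirit to memorization lower bounds in learning (Brown et al., 2021).

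**Lemma 5.** *Consider a random task with finitely many values and a $\Gamma$-invariant law. Suppose it always has a minimizer in $\{\pm1\}^D$ and oracle values in the unit $\ell_1$ ball. Suppose also that every optimizer, after $T$ queries, has gap below $\varepsilon$ with probability at most $1/4$.*

*Then, for every set $\mathcal A$ of at most $2^B$ optimizers with $B\geq 2$, there are an invariant well-rounded class and an invariant distribution on its tasks such that:*

1. *$\mathsf M(X,G)\le C(w\log N+\log B)$;*
2. *every $A\in\mathcal A$ has expected gap at least $\varepsilon/2$ after $T$ queries.*

*The class comes from a finite list that does not depend on $T$.*

*Proof.* Draw $K=8(B+1)$ independent tasks, with minimizers $s^1,\dots,s^K$. For a fixed $A$, average its success probability over the orbit of each task. These $K$ averages are independent, lie in $[0,1]$, and have mean at most $1/4$. By Hoeffding's inequality, their mean exceeds $1/2$ with probability at most $e^{-K/8}<2^{-B}$.

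By a union bound, there is a draw for which no $A\in\mathcal A$ has mean above $1/2$. Apply a uniform element of $\Gamma$ to a uniformly chosen task from this draw. The resulting distribution satisfies (2).

Let $V$ consist of all $\pm\gamma s^i$ with $\gamma\in\Gamma$, together with $\pm e_1,\dots,\pm e_N$. Let $X=\mathrm{conv}\,V$, and let $G$ be the unit $\ell_1$ ball. This class is invariant and well-rounded, and there are finitely many possible sets $V$. The potential

$$\phi(y)=\log\frac1{|V|}\sum_{v\in V}e^{\langle v,y\rangle}$$

satisfies $\nabla^2\phi[g,g]\le\max_v\langle v,g\rangle^2\le\|g\|_1^2$ and has cost at most $\log|V|$. Since $|V|\le2N+2K(w!)^L$, we obtain (1). ∎

### 3.1 Stochastic Gradients

**Theorem 3.** *For every $T\ge D$, the conclusion of Lemma 5 holds with expected gap at least $\frac1{64}\sqrt{D/T}$. Consequently,*

$$\mathrm{Slow}(B)\ge\frac{cD}{w\log N+\log B}.$$

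*Proof.* Put $\delta=\frac18\sqrt{D/T}$, and let $s$ be uniform on $\{\pm1\}^D$. Let $J$ be a uniform entry of the tensor, and let $Y\in\{\pm1\}$ have conditional mean $\delta s_J$. Define

$$f_s(x)=\mathbb E|x_J-Y|,\qquad\mathsf G=\operatorname{sign}(x_J-Y)\,e_J .$$

Conditionally on $J=j$, the loss equals $1-\delta s_jx_j$ for $x_j\in[-1,1]$, and clipping $x_j$ to this interval does not increase it. Thus $s$ is a minimizer, and each entry with $s_jx_j\le0$ adds at least $\delta/D$ to the gap. A gap below $\delta/4$ therefore determines $s$ to within Hamming distance $D/4$.

Give the optimizer all $T$ samples $(J,Y)$. Each has Kullback–Leibler divergence at most $\delta^2$ from the law with unbiased $Y$. Their mutual information with $s$ is therefore at most $T\delta^2=D/64$. A Hamming ball of radius $D/4$ has measure at most $e^{-D/8}$. By Fano's inequality, the success probability is at most

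$$\frac{D/64+\log2}{D/8}\le\frac14 .$$

Apply Lemma 5 with $\varepsilon=\delta/4$. Some class occurs for infinitely many $T$, and on that class $\mathsf R(A;X,G)\ge D/4096$ for every $A\in\mathcal A$. ∎

**Remark 2.** On any bounded set, these tasks are training problems for an $n\times n$ weight block of a ReLU network with four inputs and two hidden layers. Encode an entry $(i,j)$ by two points on the unit circle. A first layer of $2n$ units computes the indicators of $i$ and of $j$. Give unit $i'$ of the second layer the pre-activation $x_{i'j}+2b\,\mathbf 1[i'=i]-b$. If $\|x\|_\infty\le b$, the sum of the second-layer outputs, minus $b$, equals $x_{ij}$. Then $f_s$ is the absolute-error loss of this network, with the other weights frozen.

### 3.2 Exact Gradients and Acceleration

The separation does not depend on noise.

**Theorem 4.** *For $T\le D/(20\log D)$, the conclusion of Lemma 5 holds with expected gap at least $1/8$. Here the oracle returns exact values and gradients, and the tasks are 1-Lipschitz and $355D\log D$-smooth for $h_G=\|\cdot\|_\infty$.*

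*Proof.* Deferred to Appendix B. ∎

Take $T$ maximal in Theorem 4. Any guarantee of the form $\sqrt{M'/T}$ for a member of $\mathcal A$ on this class then needs $M'\ge cD/\log D$. Any guarantee of the form $\beta M'/T^2$ needs $M'\ge cD/\log^3D$.

Our upper bounds control the cost of the potential, so they apply to both guarantees. Up to logarithmic factors, the best iteration bounds available with $B$ bits, uniformly over classes and accuracies, are therefore

$$\Lambda(B)\,\frac{\mathsf M}{\varepsilon^2}\quad\text{for Lipschitz tasks},\qquad\sqrt{\Lambda(B)}\,\sqrt{\frac{\beta\,\mathsf M}{\varepsilon}}\quad\text{for smooth tasks}.$$

## 4 Exponentially Large Mirror Maps

In this section, we match the lower bound when $\log B$ exceeds the width. Approximating both $X$ and $G$ by polytopes up to dilation would square the desired slowdown. We instead approximate $X$ additively, and use a dilation only for $G$. The second step is the tensor-power argument of Barvinok (2014).

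**Proposition 2.** *Let $1\le r\le D\le N$ be integers. There is a family of potentials on $\mathbb R^D$, indexed by $N^{Cr}$ bits, with the following property. Every class with $N^{-1}\mathbb B\subset X,G\subset N\mathbb B$ has an admissible member of cost at most $C(D/r)\,\mathsf M(X,G)$.*

*Proof.* **Approximating $X$.** Let $\Sigma$ be as in (2) and $\zeta\sim\mathcal N(0,\Sigma)$. Suppose $X$ contains $K$ points that are $\delta$-separated in the norm $|\Sigma^{1/2}\cdot|$. Sudakov's inequality states that then $\mathbb E\,h_X(\zeta)\ge c\delta\sqrt{\log K}$ (Ledoux & Talagrand, 1991, Theorem 3.18). Hence $X$ has a $\delta$-net $X_0$ of at most $e^r$ points in this norm, with $\delta=C\mathsf W/\sqrt r$.

**Approximating $G$.** Let $v(g)$ list the $Q=\binom{D+r-1}r\le(2eD/r)^r$ monomials of degree $r$ in $g$. Apply Lemma 2 to $\mathrm{conv}\{v(g)v(g)^\top:g\in G\}$. By Carathéodory's theorem, the maximizer $S$ is an average over a set $G_0\subset G$ of at most $Q^2+1$ points. For any form $P=\langle\alpha,v\rangle$ and any $g\in G$,

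$$P(g)^2\le(\alpha^\top S\alpha)\,\big(v(g)^\top S^{-1}v(g)\big)\le Q\max_{G_0}P^2 .$$

Taking $P=\langle\cdot,x\rangle^r$ for each $x$ shows that $G\subset\tau\,\mathrm{conv}(\pm G_0)$, where $\tau=\sqrt{2eD/r}$.

**Encoding.** Round $X_0$ and $G_0$ to a grid of mesh $N^{-C}$, and keep their names. Round $\Sigma$ to a matrix between $\Sigma$ and $2\Sigma$. These data take $N^{Cr}$ bits. Put

$$X'=\mathrm{conv}(\pm X_0\cup N^{-1}\mathbb B),\qquad G'=2\tau\,\mathrm{conv}(\pm G_0).$$

Well-roundedness gives $\mathsf W\ge cN^{-2}$, and for a sufficiently fine mesh,

$$X'\subset2X,\qquad X\subset X'+\{x:|\Sigma^{1/2}x|\le2\delta\},\qquad G\subset G'\subset4\tau G .$$

For each code, fix in advance a potential for $(X',G')$ whose cost is within a factor of two of optimal. It is admissible for $G$, and by scaling its cost on $X'$ is at most $128\tau^2\mathsf M(X,G)$. The rounded quadratic potential (2) has cost at most $4D\delta^2\le C(D/r)\mathsf W^2$ on the remaining ellipsoid. The sum rule and Lemma 1 finish the proof. ∎

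**Proof of Theorem 1.** The class $X=G=\mathbb B$ has $\mathsf M\le\frac12$ and $\mathsf W^2\ge2/\pi$. Lemma 1 therefore gives $\mathrm{Slow}(B)\ge c$. This accounts for the constant term of $\Lambda$ and for tensors with fewer than $45$ entries. Theorem 3 covers the other tensors, which proves the lower bound.

For the upper bound, use the decomposition of Theorem 2 and put

$$\Lambda_\ell=1+\frac{n_\ell q_\ell}{n_\ell+\log B}\qquad(0\le\ell\le L).$$

Since $n/(n+\log B)$ increases with $n$, (5) gives $\Lambda_\ell\le m\Lambda(B)$. Let $C_1$ be a sufficiently large constant. We treat each component in one of two ways.

*Case 1: $\log B\ge\max(n_\ell,C_1\log N)$.* Apply Proposition 2, with $r$ the smaller of $\lfloor\log B/(C_1\log N)\rfloor$ and the dimension of the component. This takes at most $B/(2L+2)$ bits. Relative to $\mathsf M(X_\ell,G_\ell)$, the cost is at most

$$C\Big(1+\frac{n_\ell q_\ell\log N}{\log B}\Big)\le C\Lambda_\ell\log N .$$

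*Case 2: otherwise.* Use the potential from Theorem 2. Its relative cost is at most

$$Cq_\ell\log^3(2n_\ell)\le C\Lambda_\ell\Big(2+\frac{C_1\log N}{n_\ell}\Big)\log^3(2n_\ell)\le C\Lambda_\ell\log^3N .$$

The potentials in Case 2 and the step-size parameter take at most $B/2$ bits in total. Combine the components by the sum rule, use (4), and average over $\Gamma$. The result is an invariant admissible potential of cost at most $C\Lambda(B)\log^3N\cdot\mathsf M(X,G)$. The guarantee for (1) completes the proof. ∎

## 5 Conclusions

This work determined how far neuron permutation symmetry can compress a learned optimizer. Restricting to equivariant mirror maps loses nothing. Restricting to small ones loses the number of parameters per neuron, and this loss persists until the size is exponential in the width. With fixed input and output dimensions, the goal of Tan et al. (2024) is therefore attainable up to logarithmic factors for one hidden layer, and unattainable for two. The optimal small map separates the means along each permuted axis and applies tied scalar functions to neuron norms.

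The results concern convex tasks and the worst invariant class. They give no guarantee for general non-convex training, and they leave room for richer optimizers to do better on particular classes. The exact logarithmic factors and the dependence on depth remain open. So does the upper bound for recurrent layers, where one group acts on two axes of the same tensor.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

Fix a finite convex combination $\Sigma=\sum_j\lambda_jg_jg_j^\top$ with $g_j\in G$, and let $\zeta\sim\mathcal N(0,\Sigma)$. Below, the central limit theorem gives convergence of the expectations of $h_X$, because the normalized sums have bounded second moments.

Let $Z_T$ be a sum of $T$ independent vectors, each equal to $\pm g_j$ with probability $\lambda_j/2$ per sign. For an admissible $\phi$ of cost $M$,

$$\eta\,\mathbb E\,h_X(Z_T)-M\le\mathbb E\,\phi(\eta Z_T)\le\eta^2T/2 .$$

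Optimizing $\eta$ and letting $T\to\infty$ gives $\mathbb E\,h_X(\zeta)\le\sqrt{2M}$. This proves the first claim.

For the second claim, list $2T$ vectors $v_1,\dots,v_{2T}$ in which $g_j$ has frequency tending to $\lambda_j$. Draw independent signs $\epsilon_i$, and put

$$\mu=\frac1{2T}\sum_i\epsilon_iv_i\in G,\qquad f(x)=\frac12\langle\mu,x\rangle+\frac12\min_{x'\in X}h_G(x-x').$$

The oracle draws a uniform index $i$ and returns the average of $\epsilon_iv_i$ and a subgradient of the distance term. This vector lies in $G$. Replacing $x$ by a nearest point $x'\in X$ does not increase $f$. Thus $f$ is a task in the class, $\min f=-\frac12h_X(\mu)$, and we may assume the output lies in $X$.

Let $\mu'$ be the part of $\mu$ coming from the sampled indices. The other signs are independent of everything observed, so the expected value of $f$ at the output is at least $-\frac12\mathbb E\,h_X(\mu')$. For each $j$, the fraction of copies of $g_j$ that are sampled tends in probability to $1-e^{-1/2}$. The central limit theorem gives

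$$\liminf_{T\to\infty}\sqrt T\,\mathrm{err}_T\ge\frac{1-\sqrt{1-e^{-1/2}}}{2\sqrt2}\,\mathbb E\,h_X(\zeta)\ge\frac18\,\mathbb E\,h_X(\zeta).$$

Take the supremum over $\Sigma$. ∎

### A.2 Proof of Lemma 4

The minimized expression is smooth. It is jointly convex, since $\log\cosh|z_i|$ is convex and $t\mapsto\log(1+e^t)$ is convex and increasing. It is strictly convex and coercive in $\theta$, because $0<k/2<n$. Hence $\Phi_k$ is convex, and it is smooth by the implicit function theorem. At the optimal $\theta$, the weights

$$\pi_i=\frac{\cosh|z_i|}{e^\theta+\cosh|z_i|}\in(0,1)$$

sum to $k/2$.

Holding $\theta$ fixed gives a function that touches $\Phi_k$ from above at $z$. The Hessian of $\cosh|z_i|$ is at most $\cosh|z_i|$ times the identity, since $\sinh t\le t\cosh t$ for $t\ge0$. Therefore

$$\nabla^2\Phi_k(z)[v,v]\le\sum_i\pi_i|v_i|^2\le\max_{|I|=k}\sum_{i\in I}|v_i|^2 .$$

For (2), choose $\lambda_i\in[|u_i|,1]$ with $\sum_i\lambda_i=k/2$. We have $\log(1+e^t)\ge\lambda_it$ for all real $t$. The terms in $\theta$ then cancel, and

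$$\Phi_k(z)\ge\sum_i\lambda_i\log\cosh|z_i|\ge\langle u,z\rangle-\frac k2\log2 .$$

Taking $\theta=\log(2n/k)$ gives $\Phi_k(0)\le\frac k2\log(2en/k)$. Subtracting proves (2). ∎

## B Proof of Theorem 4

**The task.** Put $Q=8D$. Let the pairs $(s_j,u_j)$, $j\le D$, be independent and uniform on $\{\pm1\}\times\{1/Q,2/Q,\dots,1\}$. Define

$$F(x)=\max\big\{0,\ \max_j(u_j-s_jx_j)\big\}.$$

We smooth $F$ locally, following Guzmán & Nemirovski (2015). With $\rho=\log D\ge2$ and $\mu=1/(6Q)$, put

$$f(x)=\min_{z\in\mathbb R^D}\Big\{F(x-z)+\frac{\|z\|_\rho^2}{2\mu}\Big\}.$$

Both $F$ and $f$ are convex and 1-Lipschitz for $\|\cdot\|_\infty$. Since $\|z\|_\infty\le\|z\|_\rho$, a minimizing $z$ has $\|z\|_\infty\le2\mu$, and $F-\mu/2\le f\le F$. Also $f\ge0=f(s)$, so $s$ is a minimizer.

For $\rho\ge2$, we have $\|z+v\|_\rho^2+\|z-v\|_\rho^2\le2\|z\|_\rho^2+2(\rho-1)\|v\|_\rho^2$ (Ball et al., 1994). Together with $\|v\|_\rho\le e\|v\|_\infty$, this gives

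$$f(x+v)+f(x-v)-2f(x)\le\frac{e^2\log D}\mu\,\|v\|_\infty^2\le355\,D\log D\,\|v\|_\infty^2 .$$

For a convex function, this is the stated smoothness.

Call an affine piece of $F$ *active* at $x$ if its value there is at least $F(x)-5\mu$. No other piece attains the maximum within $\ell_\infty$-distance $5\mu/2$ of $x$. Hence the active pieces determine $f$ near $x$, and with it the oracle's answer.

**Counting transcripts.** Fix the optimizer's random seed. For each query $x$, record:

- one maximal piece, either as $(j,s_j,u_j)$ or as the constant piece;
- the pair $(j,s_j)$ for every other nonconstant piece that is active for the first time.

For an entry of the second kind, $u_j$ lies in a known interval of length $5\mu<1/Q$, so it is determined. By induction, the record determines all queries, all answers and the output $\hat x$.

Consider records with $b$ entries of the second kind. Their indices $j$ are distinct, and there are at most $(2DQ+1)^T\,2^{b+T}(2D)^b$ such records.

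Fix one of them. To produce it, $b$ of the pairs $(s_j,u_j)$ must take prescribed values. To also have $F(\hat x)\le\frac12$, each remaining pair must avoid the event $\{s_j\hat x_j\le0,\ u_j>\frac12\}$, which has probability at least $1/4$. By independence and a union bound,

$$\Pr\big[F(\hat x)\le\tfrac12\big]\le\sum_{b\ge0}(2DQ+1)^T\,2^{b+T}(2D)^b\,(2Q)^{-b}\Big(\frac34\Big)^{D-b}\le\frac32\,(34D^2)^T\Big(\frac34\Big)^D .$$

For $D\ge45$ and $T\le D/(20\log D)$, the right-hand side is below $1/4$. The bound persists after averaging over the seed. Since $f(\hat x)<\frac14$ implies $F(\hat x)\le\frac12$, Lemma 5 applies with $\varepsilon=\frac14$. ∎
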